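\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\ga}{\alpha} \newcommand{\gb}{\beta}
\newcommand{\gc}{\gamma} \newcommand{\gd}{\delta}
\newcommand{\gre}{\epsilon}
\newcommand{\cl}{{\mathcal L}}
\newcommand{\Fm}{{\mathcal F}_{\max}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\vd}{\vdash}
\newcommand{\lto}{\rightarrow}
\newcommand{\ev}{\mathrel{|\mkern-3mu{\sim}}}
\newcommand{\notev}{\mathrel{|\mkern-3mu{\nsim}}}
\newcommand{\sev}{\ev_{\leq}}
\newcommand{\sle}{\sqsubseteq}
\newcommand{\nsle}{\not\sqsubseteq}
\newcommand{\slt}{\sqsubset}
\newcommand{\jn}{\sqcup}
\newcommand{\tr}{\trianglelefteq}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{defn}{\par\medskip\refstepcounter{thm}%
  \noindent{\bf Definition \arabic{thm}}\quad}{\par\medskip}
\newenvironment{exmp}{\par\medskip\refstepcounter{thm}%
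  \noindent{\bf Example \arabic{thm}}\quad}{\par\medskip}
\newenvironment{pf}{\noindent{\it Proof.}}{\nobreak\hfill$\Box$\par\medbreak}

\title{From Preference to the Shape of Entrenchment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each $k\geq 2$, system {\bf P} with one further postulate characterizes the
inference relations that are generated, using new atoms and a fixed background
assumption, by partial entrenchments in which no premise has more than $k$
pairwise incompatible extensions. Without the background assumption, the
postulate gives the bound $2k$. We also describe all entrenchments that generate
a given preferential relation after new atoms are added. Finally, we answer a
question of Georgatos: among conditions that forbid finite suborders of an
entrenchment, the weakest one that guarantees Rational Monotonicity forbids the
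four-element zigzag.
\end{abstract}

\section{Introduction}

A reasoner who can compare any two beliefs always knows which of them to give
up. A reasoner who cannot may find several ways of accommodating an assumption,
and these may contradict each other. If she is sceptical, she reports only what
they have in common. We then see her conclusions, but not her priorities or the
alternatives she has weighed. How much of this hidden structure can be read off
the conclusions?

The answer is known in two extreme cases. By the work of G\"ardenfors and
Makinson (\cite{GM94}, see also \cite{Geo96}), connected entrenchment orderings
generate exactly the rational relations of Lehmann and Magidor (\cite{LM92}).
Here a premise has at most one extension. Georgatos (\cite{Geo99}) removed
connectivity and showed that the resulting partial entrenchments generate exactly
the relations of system {\bf P} (\cite{KLM90}). Here nothing limits the conflict
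between extensions.

Georgatos's theorem leaves three matters unsettled. First, it says nothing about
the cases between the extremes. Second, many entrenchments generate the same
relation, and his construction selects one whose extensions are complete
theories. Even for a rational relation it need not return the connected
entrenchment. Third, connectivity is not necessary for rationality, and he asks
for a simple first-order weakening of it that still yields Rational Monotonicity.

This paper addresses all three. Our main result concerns the following postulate.
Given $\ga_0,\dots,\ga_k$, write $\ga$ for their disjunction and $\hat\ga_i$ for
the disjunction of all but $\ga_i$.
\begin{quote}
$({\bf R}_k)$\quad For all $\ga_i,\gc_i,\gd_i$ $(0\leq i\leq k)$ there is an $i$
for which both of the following hold:
\[
\begin{array}{rcl}
\ga\lor\gc_i\ev\gd_i & \hbox{implies} & \hat\ga_i\lor\gc_i\ev\gd_i,\\[2pt]
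\hat\ga_i\lor\gc_i\ev\neg\hat\ga_i & \hbox{implies} & \ga\lor\gc_i\ev\neg\ga.
\end{array}
\]
\end{quote}
It says that one of any $k+1$ disjuncts is redundant. We prove that, for
$k\geq2$, a preferential relation satisfies ${\bf R}_k$ if and only if it is
generated by an entrenchment in which no premise has more than $k$ pairwise
incompatible extensions (Theorem~\ref{thm:main}). The entrenchment may use new
atoms, and inference takes place under a fixed background assumption. If no such
assumption is allowed, the postulate is still necessary and it suffices for the
bound $2k$, but the exact statement fails for $k=2$. Note that we count
incompatible extensions. Extensions that are consistent with each other may be
more numerous.

This theorem is an instance of a general one. Call a finite order reducible if
each of its elements is the infimum of those strictly above it or the supremum of
those strictly below it. Forbidding a reducible order in the entrenchment
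corresponds, in the same sense, to one explicit postulate on inference
(Theorem~\ref{thm:transfer}).

The proofs rest on a canonical entrenchment attached to a preferential relation,
its {\em trace}. For a rational relation it is the ordering of G\"ardenfors and
Makinson. The entrenchments that generate a given relation, once new atoms are
added, form exactly the interval from Georgatos's entrenchment up to the trace
(Theorem~\ref{thm:interval}).

As for Georgatos's question, the following property suffices:
\begin{quote}
if $\ga\leq\gb$, $\gc\leq\gb$ and $\gc\leq\gd$, then $\gc\leq\ga$ or $\ga\leq\gd$
or $\gd\leq\gb$.\hfill(Zigzag)
\end{quote}
Moreover, every condition that forbids finite suborders and guarantees Rational
Monotonicity implies Zigzag (Theorem~\ref{thm:zigzag}).

Section~\ref{sec:scales} fixes the terminology and discusses earlier work.
Section~\ref{sec:inference} expresses inference in terms of the order alone and
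treats Zigzag. Section~\ref{sec:trace} introduces the trace, and
Section~\ref{sec:shape} contains the representation theorems.

\section{Entrenchments and Their Scales}
\label{sec:scales}

Let $\cl$ be a classical propositional language with infinitely many atoms and
the constants $\top$ and $\bot$. Classical consequence is written $\vd$ or $\Cn$.
A relation $\ev$ on $\cl$ is {\em preferential\/} if it obeys the rules of system
{\bf P}: Supraclassicality, Left Logical Equivalence, Right Weakening, And, Cut,
Cautious Monotonicity and Or (\cite{KLM90}). A preferential relation is {\em
rational\/} if it satisfies Rational Monotonicity: $\ga\ev\gc$ and
$\ga\notev\neg\gb$ imply $\ga\land\gb\ev\gc$. It is {\em disjunctive\/} if
$\ga\lor\gb\ev\gc$ implies $\ga\ev\gc$ or $\gb\ev\gc$.

\begin{defn}
(\cite{Geo99}) A {\em partial entrenchment}, or simply an entrenchment, is a
transitive relation $\leq$ on $\cl$ that contains $\vd$ and in which $\gc\leq\ga$
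and $\gc\leq\gb$ imply $\gc\leq\ga\land\gb$. It is {\em connected\/} if any two
sentences are comparable. A {\em filter\/} is a nonempty proper subset of $\cl$
closed upwards under $\leq$ and closed under conjunction. Let $\Fm(\ga)$ consist
of the filters that are maximal among those not containing $\neg\ga$. The {\em
extensions\/} of $\ga$ are the theories $\Cn(F,\ga)$ with $F\in\Fm(\ga)$. {\em
Maxiconsistent inference}, $\ga\sev\gb$, holds when $\gb$ lies in every extension
of $\ga$.
\end{defn}

We use three published facts. The relation $\sev$ is always preferential
(\cite{Geo99}). If $\ev$ is preferential, then the relation $P(\ev)$, which holds
between $\ga$ and $\gb$ when $\neg\ga\lor\neg\gb\ev\neg\ga$, is an entrenchment
whose maxiconsistent inference is $\ev$ (\cite{Geo99}). The maxiconsistent
inferences of connected entrenchments are exactly the rational relations
(\cite{GM94}, \cite{Geo96}, \cite{Geo99}). We also note that if
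$\gre\not\leq\neg\ga$ then, by Zorn's lemma, some member of $\Fm(\ga)$ contains
$\gre$.

It is convenient to separate the degrees of an entrenchment from the sentences
that have them.

\begin{defn}
A {\em scale\/} is a partial order $(S,\sle)$ with a least element $0$, a
greatest element $1$ and binary joins $\jn$. A {\em measure\/} is a map
$g:\cl\to S$ that is constant on classically equivalent sentences and satisfies
$g(\bot)=0$ and $g(\ga\lor\gb)=g(\ga)\jn g(\gb)$. A scale {\em omits\/} a finite
partial order $Q$ if no subset of it, with the induced order, is isomorphic
to $Q$.
\end{defn}

The equivalence
\[ d(\ga)\sle d(\gb)\qquad\hbox{iff}\qquad\neg\gb\leq\neg\ga \]
matches entrenchments with surjective measures $d$, up to isomorphism of scales.
Indeed, the axioms of entrenchment say precisely that the right-hand side is a
preorder that contains $\vd$ and has disjunction as a join. We speak of {\em the
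scale\/} and {\em the measure\/} of an entrenchment. The scale is the order of
its degrees turned upside down, so $d(\ga)$ can be read as the plausibility
of $\ga$.

\begin{defn}
Let $\leq$ be an entrenchment on a language $\cl'$ obtained from $\cl$ by adding
atoms, and let $\theta\in\cl'$. We say that $\leq$ {\em generates\/} a relation
$\ev$ on $\cl$ {\em in the context\/} $\theta$ if, for all $\ga,\gb\in\cl$,
\[ \ga\ev\gb\qquad\hbox{iff}\qquad\theta\land\ga\sev\gb. \]
If $\theta=\top$, we say that it generates $\ev$ {\em outright}.
\end{defn}

The rules of {\bf P} and Rational Monotonicity survive when a fixed sentence is
conjoined to all premises. So contexts and new atoms make no difference to the
two known representation theorems.

Finitely many elements of a scale are {\em independent\/} if none lies below the
join of the others. The scale has {\em breadth at most\/} $k$ if it has no $k+1$
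independent elements (\cite{Bir67}). In that case every finite join equals the
join of at most $k$ of its terms. Two extensions are {\em incompatible\/} if
their union is inconsistent. Let $2^n$ be the set of subsets of an $n$-element
set, ordered by inclusion.

\begin{lem}\label{lem:breadth}
For an entrenchment with scale $S$ and for $k\geq1$, the following are
equivalent:
\begin{enumerate}
\item no sentence has $k+1$ pairwise incompatible extensions,
\item $S$ has breadth at most $k$,
\item $S$ omits $2^{k+1}$.
\end{enumerate}
\end{lem}

\begin{pf}
Suppose that the extensions $\Cn(F_i,\ga)$, $0\leq i\leq k$, are pairwise
incompatible. By compactness there are pairwise inconsistent sentences
$\gb_i\in\Cn(F_i,\ga)$, each implying $\ga$. The filter $F_i$ contains
$\ga\lto\gb_i$, and hence $\neg\hat\gb_i$. It does not contain $\neg\gb_i$, since
it does not contain $\neg\ga$. So $d(\gb_i)\nsle d(\hat\gb_i)$ for every $i$.

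Conversely, let $d(\ga_0),\dots,d(\ga_k)$ be independent and let $\ga$ be the
disjunction of the $\ga_i$. Then $\neg\hat\ga_i\not\leq\neg\ga$, so some
extension of $\ga$ contains $\neg\hat\ga_i$. These $k+1$ extensions are pairwise
incompatible. Thus (1) and (2) are equivalent.

If $x_0,\dots,x_k$ are independent, then $J\mapsto\bigsqcup_{j\in J}x_j$ embeds
$2^{k+1}$ in $S$. Under any embedding of $2^{k+1}$ the images of the singletons
are independent, because the image of the complement of $\{i\}$ lies above all of
them except the $i$th.
\end{pf}

Breadth at most $1$ is connectivity. For the entrenchments $P(\ev)$, whose
extensions are complete theories, condition (1) simply bounds the number of
extensions.

Entrenchment without connectivity goes back to Lindstr\"om and Rabinowicz
(\cite{LR91}). Bochman (\cite{Boc01}) studies such orders as dependence
relations, together with their sceptical and credulous inference. Rott
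(\cite{Rot92}), Freund (\cite{Fre93}) and Friedman and Halpern (\cite{FH01})
encode inference by a comparison of sentences, and Georgatos (\cite{Geo97})
gives correspondences of this kind for weaker systems. We use such a comparison,
written $\prec$, as a tool, and its properties in Lemma~\ref{lem:prec} are known.
Our subject is different: it is the order type of a monotonic entrenchment that
produces the inference through its extensions.

Several other ingredients are borrowed. Lemma~\ref{lem:radical} is the usual
Frattini argument for an intersection of maximal subobjects, and we claim no
novelty for it. The trace combines the weak order that Luce (\cite{Luc56})
associates with a semiorder and the Myhill--Nerode idea of comparing objects in
all surroundings (\cite{Ner58}). Semiorders were applied to belief change in
\cite{PW14} and \cite{Rot14}. Lemma~\ref{lem:insert} inserts doubly irreducible
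elements into an order, an operation familiar from dismantlable lattices
(\cite{BFR72}).

\section{Maxiconsistent Inference on a Scale}
\label{sec:inference}

\begin{defn}
In a scale $S$, an element $x$ is {\em negligible\/} for $a$, written $x\ll a$,
if for every $e\in S$,
\[ a\sle x\jn e\qquad\hbox{implies}\qquad x\sle e. \]
For a measure $g:\cl\to S$, put $\ga\ev_g\gb$ iff $g(\ga\land\neg\gb)\ll g(\ga)$.
\end{defn}

Taking $e=a$ shows that $x\ll a$ implies $x\sle a$. Taking $e=0$ shows that
$a\ll a$ only if $a=0$. It is also immediate that $x'\sle x\ll a\sle a'$ implies
$x'\ll a'$, and that $x\ll x\jn a$ iff $x\ll a$. Observe that $e$ ranges over the
whole scale, and not only over the values of $g$.

\begin{lem}\label{lem:radical}
If $d$ is the measure of an entrenchment $\leq$, then $\sev$ equals $\ev_d$.
\end{lem}

\begin{pf}
Let $\gc$ be $\ga\lto\gb$. We must show that $\gc$ belongs to all members of
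$\Fm(\ga)$ iff, for all $\gre$, $\gre\land\gc\leq\neg\ga$ implies $\gre\leq\gc$.

Suppose $\gre\land\gc\leq\neg\ga$ and $\gre\not\leq\gc$. As $\neg\ga\vd\gc$, we
have $\gre\not\leq\neg\ga$. So some $F\in\Fm(\ga)$ contains $\gre$, and this $F$
cannot contain $\gc$. Conversely, let $\gc\notin F\in\Fm(\ga)$. By maximality,
the upward closure of $\{\gre\land\gc\mid\gre\in F\}$ contains $\neg\ga$. Hence
$\gre\land\gc\leq\neg\ga$ for some $\gre\in F$, and $\gre\not\leq\gc$ because
$\gc\notin F$.
\end{pf}

Allowing a context amounts to allowing measures that are not surjective.

\begin{lem}\label{lem:context}
A relation on $\cl$ is generated in some context by an entrenchment with scale
$S$ iff it equals $\ev_g$ for some measure $g:\cl\to S$.
\end{lem}

\begin{pf}
Given the entrenchment and $\theta$, put $g(\ga)=d(\theta\land\ga)$ and apply
Lemma~\ref{lem:radical}.

Given $g$, add new atoms $\theta$ and $p_s$, for $s\in S$. Let $v_s$ be the
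valuation making only $p_s$ true, and $v$ the one making all atoms false. Put
$h(\phi)=1$ if $v$ satisfies $\phi$. Otherwise only finitely many $v_s$ satisfy
$\phi$, and we let $h(\phi)$ be the join of the corresponding $s$. Then $h$ is a
measure. Let $\phi^+\in\cl$ result from $\phi$ by substituting $\top$ for
$\theta$ and $\bot$ for each $p_s$. The measure $d(\phi)=g(\phi^+)\jn h(\phi)$ is
surjective, as $d(p_s)=s$, and $d(\theta\land\ga)=g(\ga)$ for $\ga\in\cl$. By
Lemma~\ref{lem:radical}, its entrenchment generates $\ev_g$ in the
context $\theta$.
\end{pf}

In particular, every $\ev_g$ is preferential. For a preferential relation, write
\[ \ga\prec\gb\qquad\hbox{iff}\qquad\ga\lor\gb\ev\neg\ga. \]

\begin{lem}\label{lem:prec}
Let $\ev$ be preferential.
\begin{enumerate}
\item If $\ga'\vd\ga$, $\ga\prec\gb$ and $\gb\vd\gb'$, then $\ga'\prec\gb'$.
\item $\bot\prec\gc$, and if $\ga\prec\gc$ and $\gb\prec\gc$, then
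$\ga\lor\gb\prec\gc$.
\item $\ga\prec\ga\lor\gb$ iff $\ga\prec\gb$.
\item If $\ga\prec\gb$ and $\gc\prec\ga\lor\gd$, then $\gc\prec\gb\lor\gd$. In
particular, $\prec$ is transitive.
\item $\ga\ev\gb$ iff $\ga\land\neg\gb\prec\ga$.
\item $\ev$ is rational iff $\ga\prec\gc$ always implies $\ga\prec\gb$ or
$\gb\prec\gc$.
\item $\ev$ is disjunctive iff $\gd\prec\ga\lor\gb$ always implies $\gd\prec\ga$
or $\gd\prec\gb$.
\end{enumerate}
\end{lem}

\begin{pf}
For Part~1, apply Or to $\ga\lor\gb\ev\neg\ga$ and $\gb'\land\neg\ga\ev\neg\ga$.
This gives $\ga\lor\gb'\ev\neg\ga$. Hence $\ga\lor\gb'$ infers both
$\ga'\lor\gb'$ and $\neg\ga'$, and Cautious Monotonicity gives
$\ga'\lor\gb'\ev\neg\ga'$.

For Part~2, $\bot\prec\gc$ is Supraclassicality. If $\ga\prec\gc$ and
$\gb\prec\gc$, then $\ga\lor\gb\lor\gc$ infers $\neg\ga$ and $\neg\gb$ by Part~1,
and we apply And. Part~3 is Left Logical Equivalence. For Part~4, Parts~1 and~2
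give $\ga\lor\gc\prec\ga\lor\gc\lor\gb\lor\gd$, and Parts~3 and~1 give the
conclusion. Part~5 says that $\ga\ev\gb$ iff $\ga\ev\ga\lto\gb$, which follows
from Supraclassicality, And and Right Weakening.

For Part~6, let $\ev$ be rational and $\ga\prec\gc$, so that
$\ga\lor\gb\lor\gc\ev\neg\ga$. If $\ga\lor\gb\lor\gc\ev\neg(\ga\lor\gb)$, then
$\gb\prec\gc$ by Part~1. Otherwise Rational Monotonicity gives $\ga\prec\gb$.
Conversely, $\ga\ev\gc$ and $\ga\notev\neg\gb$ give
$\ga\land\gb\land\neg\gc\prec\ga$ and $\ga\land\gb\not\prec\ga$. The condition
yields $\ga\land\gb\land\neg\gc\prec\ga\land\gb$, that is, $\ga\land\gb\ev\gc$.

For Part~7, $\gd\prec\ga\lor\gb$ means $(\gd\lor\ga)\lor(\gd\lor\gb)\ev\neg\gd$,
which gives one direction. For the other, take $\gd=(\ga\lor\gb)\land\neg\gc$ and
use Parts~5 and~1.
\end{pf}

For the relation $\ev_g$, $\ga\prec\gb$ means $g(\ga)\ll g(\ga)\jn g(\gb)$.
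Together with Part~5, this shows that a preferential relation equals $\ev_g$ if
and only if, for all $\ga$ and $\gb$,
\begin{equation}\label{eq:prec}
\ga\prec\gb\qquad\hbox{iff}\qquad g(\ga)\ll g(\gb).
\end{equation}
So an entrenchment has rational inference exactly when, in its scale, $x\ll a$
implies $x\ll b$ or $b\ll a$. This is a first-order property of the order alone,
but it has nested quantifiers. We now find the best condition without them.

Let $N$ and $M$ be the orders whose strict comparabilities are exactly
\[ N:\ f\slt u\sqsupset x\slt e,\qquad\qquad
   M:\ f\slt u\sqsupset x\slt v\sqsupset e. \]
An entrenchment satisfies Zigzag iff its scale omits $N$: four sentences violate
Zigzag precisely when they form a copy of $N$, and $N$ is isomorphic to its
reverse. Thus Zigzag follows from connectivity. It is much weaker, since the
finite orders omitting $N$ are all the series-parallel orders (\cite{VTL82}).

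\begin{thm}\label{thm:zigzag}
Let $\Omega$ be a set of finite partial orders, and let $\mathcal C$ be the class
of entrenchments on $\cl$ whose scales omit every member of $\Omega$.
\begin{enumerate}
\item All members of $\mathcal C$ have rational inference iff all their scales
omit $N$.
\item All members of $\mathcal C$ have disjunctive inference iff all their scales
omit $M$.
\end{enumerate}
In particular, Zigzag implies Rational Monotonicity.
\end{thm}

\begin{pf}
Suppose that $\sev$ is not rational. Then its scale has $x\ll a$ with
$x\not\ll b$ and $b\not\ll a$. Choose $f$ and $c$ with
\[ b\sle x\jn f,\quad x\nsle f,\qquad a\sle b\jn c,\quad b\nsle c, \]
and put $u=x\jn f$ and $e=x\jn c$. If $e\sle u$, then $a\sle x\jn f$, so
$x\sle f$, which is false. If $f\sle e$, then $b\sle e$ and so $a\sle x\jn c$.
This gives $x\sle c$ and $b\sle e=c$, which is also false. Hence $x\nsle f$,
$f\nsle e$ and $e\nsle u$, and $f,u,x,e$ form a copy of $N$.

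Suppose that $\sev$ is not disjunctive. Then its scale has $x\ll a\jn b$ with
$x\not\ll a$ and $x\not\ll b$. Choose $f$ and $e$, neither above $x$, such that
$a\sle u=x\jn f$ and $b\sle v=x\jn e$. If $e\sle u$, then $a\jn b\sle x\jn f$, so
$x\sle f$, which is false. By symmetry $f\nsle v$. Hence $f,u,x,v,e$ form a copy
of $M$.

For the converses, suppose that the scale of a member of $\mathcal C$ contains
$N$ or $M$. Adding $0$ and $1$ to this copy gives a suborder $\widehat N$ or
$\widehat M$, which is itself a scale and omits every member of $\Omega$. Any
finite scale belongs to an entrenchment on $\cl$: choose distinct valuations for
its elements, and send $\ga$ to the join of the elements whose valuations satisfy
$\ga$. So $\mathcal C$ has a member with scale $\widehat N$ or $\widehat M$,
respectively. In $\widehat N$ we have $x\ll e$, $x\not\ll f$ and $f\not\ll e$, so
inference is not rational. In $\widehat M$ we have $x\ll1=f\jn e$, $x\not\ll f$
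and $x\not\ll e$, so inference is not disjunctive.
\end{pf}

\section{The Trace of a Preferential Relation}
\label{sec:trace}

We now start from a preferential relation $\ev$ and ask which distinctions of
degree a generating entrenchment has to make.

\begin{defn}
Put $\ga\tr\gb$ if, for all $\gc$ and $\gd$,

\medskip
\begin{tabular}{ll}
(T1) & $\gb\prec\gc$ implies $\ga\prec\gc$, and\\
(T2) & $\gc\prec\ga\lor\gd$ implies $\gc\prec\gb\lor\gd$.
\end{tabular}

\medskip\noindent
A measure $g$ is {\em admissible\/} for $\ev$ if $\ga\prec\gb$ implies
$g(\ga)\sle g(\gb)$, and $g(\ga)\sle g(\gb)$ implies $\ga\tr\gb$.
\end{defn}

The relation $\tr$ is a preorder. It contains $\vd$ and $\prec$, by Parts~1 and~4
of Lemma~\ref{lem:prec}. If $\ga\tr\gb$ and $\ga'\tr\gb$, then
$\ga\lor\ga'\tr\gb$: (T1) follows from Part~2, and (T2) follows by replacing one
disjunct at a time. So the quotient of $\cl$ by $\tr$ is a scale, which we call
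the {\em trace\/} of $\ev$. The quotient map is an admissible surjective measure.
We write $\Tr(\ev)$ for its entrenchment.

\begin{lem}\label{lem:admissible}
Let $\ev$ be preferential.
\begin{enumerate}
\item If $\ev$ equals $\ev_g$, then $g$ is admissible.
\item If $t:\cl\to T$ is admissible and surjective, then whether $\ga\prec\gb$
holds depends only on $t(\ga)$ and $t(\gb)$. The induced relation $\prec$ on $T$
satisfies

\begin{tabular}{ll}
{\rm(A1)} & $x'\sle x\prec a\sle a'$ implies $x'\prec a'$,\\
{\rm(A2)} & $0\prec a$, and $x\prec a$, $y\prec a$ imply $x\jn y\prec a$,\\
{\rm(A3)} & $x\prec a$ implies $x\ll a$.
\end{tabular}
\end{enumerate}
\end{lem}

\begin{pf}
Part~1 follows from (\ref{eq:prec}), since $\ll$ is contained in $\sle$ and is
preserved by lowering its left argument and raising its right one. In Part~2, the
first claim and (A1) follow from (T1) and from (T2) with $\gd=\bot$. (A2) is
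Lemma~\ref{lem:prec}(2). For (A3), let $x\prec a\sle x\jn e$. Then
$x\prec x\jn e$ by (A1), $x\prec e$ by Lemma~\ref{lem:prec}(3), and $x\sle e$ by
admissibility.
\end{pf}

If $\ev$ is the inference of a connected entrenchment, then $\Tr(\ev)$ is that
entrenchment. One inclusion is Part~1. For the other, $d(\gb)\slt d(\ga)$ in a
chain gives $\gb\prec\ga$ and $\ga\not\prec\ga$, so $\ga\tr\gb$ fails by (T1).

In general the converse of (A3) fails, and the inference of $\Tr(\ev)$ is
stronger than $\ev$. The reason is that the language may lack the sentences that
would show an element not to be negligible. New atoms can supply them.

\begin{thm}\label{thm:interval}
Let $\ev$ be preferential and let $\leq$ be an entrenchment on $\cl$. Then $\leq$
is the restriction to $\cl$ of an entrenchment $\leq'$ that generates $\ev$
outright if and only if
\[ P(\ev)\ \subseteq\ {\leq}\ \subseteq\ \Tr(\ev). \]
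If this holds and the scale of $\leq$ has breadth at most $k$, then $\leq'$ can
be chosen with a scale of breadth at most $2k$.
\end{thm}

\begin{pf}
Let $t:\cl\to T$ be the measure of $\leq$. We first check that the two inclusions
say that $t$ is admissible. For the second inclusion this is the definition. By
Lemma~\ref{lem:prec}, $P(\ev)$ relates $\neg\gb$ to $\neg\ga$ iff
$\ga\land\neg\gb\prec\gb$. So the first inclusion says that
$\ga\land\neg\gb\prec\gb$ implies $t(\ga)\sle t(\gb)$. This is equivalent to the
first half of admissibility, because $\ga\prec\gb$ implies
$\ga\land\neg\gb\prec\gb$, and $t(\ga)\sle t(\ga\land\neg\gb)\jn t(\gb)$.

If $\leq'$ exists, its measure restricted to $\cl$ is admissible by
Lemmas~\ref{lem:radical} and~\ref{lem:admissible}(1). It orders $\cl$ as $t$
does, so $t$ is admissible.

Now let $t$ be admissible. Form $\cl'$ by adding an atom $p_a$ for each nonzero
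$a\in T$. For $\phi\in\cl'$ and $c\in T$, substitute $\top$ for $p_c$ (if
$c\neq0$) and $\bot$ for all other new atoms, and let $\phi_c\in T$ be the value
of the resulting sentence under $t$. Each map $\phi\mapsto\phi_c$ is a measure,
and $\phi_c=\phi_0$ for all but finitely many $c$. Put
\[ |\phi|=\bigsqcup_{c\in T}\phi_c,\qquad
J_a=\{\phi\mid\phi_a\sle a\hbox{ and }\phi_c\prec a\hbox{ for all }c\neq a\}
\quad(a\neq0). \]
By (A1) and (A2), $J_a$ contains $\bot$, is closed under disjunction, and
contains every sentence that implies one of its members. If $\phi\in J_a$, then
$|\phi|\sle a$. The condition
\begin{quote}
$|\phi|\sle|\psi|$, and every $J_a$ that contains $\psi$ contains $\phi$
\end{quote}
therefore defines a preorder on $\cl'$ that contains $\vd$ and has disjunction as
a join. Let $d$ be its quotient map, so that the condition reads
$d(\phi)\sle d(\psi)$, and let $\leq'$ be the entrenchment of $d$. For
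$\ga\in\cl$ we have $|\ga|=t(\ga)$, and $\ga\in J_a$ iff $t(\ga)\prec a$. By
(A1), $\leq'$ restricts to $\leq$.

To see that $\leq'$ generates $\ev$, we verify (\ref{eq:prec}) for
$\ga,\gb\in\cl$. Let $\ga\prec\gb$ and $d(\gb)\sle d(\ga\lor\gre)$, where
$\gre\in\cl'$. Then $t(\gb)\sle t(\ga)\jn|\gre|$. By (A3), $t(\ga)\sle|\gre|$,
and so $t(\gb)\sle|\gre|$. If $\gre\in J_a$, then $t(\gb)\sle a$, so
$t(\ga)\prec a$ and $\ga\in J_a$. Hence $d(\ga)\sle d(\gre)$, as required.

Now let $\ga\not\prec\gb$ and $b=t(\gb)$. If $b=0$, then $d(\gb)=0$ and
$d(\ga)\neq0$, so $d(\ga)\not\ll d(\gb)$. Otherwise take $\gre=\gb\land p_b$.
Since $\gre\in J_b$ and $\ga\notin J_b$, we have $d(\ga)\nsle d(\gre)$. On the
other hand $|\gre|=b$, and if $\ga\lor\gre\in J_a$, then $a\neq b$, so
$b=\gre_b\prec a$ and $\gb\in J_a$. Thus $d(\gb)\sle d(\ga\lor\gre)$, and again
$d(\ga)\not\ll d(\gb)$.

Finally, let $T$ have breadth at most $k$ and let $d(\phi^1),\dots,d(\phi^m)$ be
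independent. Let $s$ be the join of all the elements $\phi^i_c$. Select at most
$k$ pairs $(i,c)$ whose elements already have join $s$. Let $I$ and $C$ be the
sets of their first and second coordinates. For $j\notin I$, the element
$|\phi^j|$ lies below $|\bigvee_{i\neq j}\phi^i|$. By independence there is an
$a_j$ such that $J_{a_j}$ contains every $\phi^i$ with $i\neq j$, but not
$\phi^j$. These $a_j$ are distinct. If $a_j\notin C$, then $\phi^i_c\prec a_j$
for every selected pair. This gives $s\prec a_j$ and hence $\phi^j\in J_{a_j}$, a
contradiction. So $m\leq|I|+|C|\leq2k$.
\end{pf}

\section{Reducing Preferential Inference to Entrenchments of a Given Shape}
\label{sec:shape}

If a context is allowed, the missing degrees can be added with far less
disturbance to the order. One new element for each nonzero degree is enough.

Let $T$ be the trace of a preferential relation $\ev$, with quotient map $t$.
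Form $T^\circ$ by adding a new element $a^\circ$ for each nonzero $a\in T$. Write
$\bar p=a$ if $p=a^\circ$, and $\bar p=p$ if $p\in T$. For distinct
$p,q\in T^\circ$ define
\[ p\slt q\qquad\hbox{iff}\qquad
\left\{\begin{array}{ll}
\bar p\sle q\hbox{ in }T, & \hbox{when }q\in T,\\
\bar p\prec\bar q, & \hbox{when }q\notin T.
\end{array}\right. \]
Thus $a^\circ$ lies directly below $a$, and the elements of $T$ below it are
those $x$ with $x\prec a$. From the definition, for every $q\in T^\circ$,
\begin{equation}\label{eq:above}
a^\circ\slt q\qquad\hbox{iff}\qquad a\sle q.
\end{equation}

\begin{lem}\label{lem:insert}
$T^\circ$ is a scale in which $T$ keeps its order, its joins and its least
element. When $t$ is regarded as a measure into $T^\circ$, the relation $\ev_t$
equals $\ev$.
\end{lem}

\begin{pf}
By (A3), $p\slt q$ always implies $\bar p\sle\bar q$. With (A1) this gives
transitivity. If $p\slt q\slt p$, then one of the two elements, say $p$, is new.
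Hence $\bar p\sle\bar q\prec\bar p$, so $\bar p\prec\bar p$, which (A3) excludes
as $\bar p\neq0$. The elements $0$ and $1$ remain least and greatest.

Let $p$ and $q$ be incomparable. The join $\bar p\jn\bar q$, formed in $T$, is an
upper bound of both. Any upper bound $r$ differs from $p$ and $q$. If $r\in T$,
then $\bar p\jn\bar q\sle r$. If $r\notin T$, then $\bar p\jn\bar q\prec\bar r$
by (A2), and again $\bar p\jn\bar q\sle r$. So joins exist and agree with those
of $T$.

By (\ref{eq:prec}), it remains to show that, for $x,a\in T$, we have $x\prec a$
iff $x\ll a$ in $T^\circ$. Let $x\prec a$ and $a\sle x\jn e$, with
$e\in T^\circ$. Then $a\sle x\jn\bar e$, so $x\sle\bar e$ by (A3). Hence
$a\sle\bar e$ and $x\prec\bar e$. This gives $x\sle e$, whether $e$ is old or
new.

Let $x\not\prec a$. If $a=0$, then $x\neq0$, so $x\not\ll a$. Otherwise
$x\nsle a^\circ$. Then $x\jn a^\circ$ is strictly above $a^\circ$, so it is above
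$a$ by (\ref{eq:above}). Hence $x\not\ll a$.
\end{pf}

Recall that a finite partial order $Q$ is {\em reducible\/} if each $p\in Q$ is
either the infimum in $Q$ of the elements strictly above $p$, or the supremum in
$Q$ of the elements strictly below $p$. The order $2^n$ is reducible for
$n\geq3$, since every subset then contains at least two points or misses at least
two. Crowns with six or more elements are also reducible. The orders $2^2$, $N$
and $M$ are not.

\begin{lem}\label{lem:reducible}
If $Q$ is reducible and $T$ omits $Q$, then $T^\circ$ omits $Q$.
\end{lem}

\begin{pf}
Suppose not, and identify $Q$ with a copy in $T^\circ$ that has as few new
elements as possible. It has some new element $p=a^\circ$. We find $u\in T$ such
that, for every other $q\in Q$,
\[ q\slt p\ \hbox{ iff }\ q\sle u,\qquad\qquad p\slt q\ \hbox{ iff }\ u\sle q. \]
Replacing $p$ by $u$ then gives a copy with fewer new elements, a contradiction.

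If $p$ is the infimum in $Q$ of the elements strictly above it, take $u=a$. The
second equivalence is (\ref{eq:above}), and $q\slt p$ clearly implies $q\sle a$.
If $q\sle a$, then by (\ref{eq:above}) $q$ lies below everything strictly above
$p$, so $q\slt p$.

If $p$ is the supremum in $Q$ of the elements strictly below it, take
$u=\bigsqcup\{\bar q\mid q\in Q,\ q\slt p\}$. By (A2), $u\prec a$, so $u\slt p$.
This gives the first equivalence, and shows that $p\slt q$ implies $u\sle q$. If
$u\sle q$, then $q$ lies above every element of $Q$ strictly below $p$, so
$p\slt q$.
\end{pf}

To a finite partial order $Q$ we attach the following postulate.
\begin{quote}
${\bf R}(Q)$\quad For all sentences $\ga_p$ $(p\in Q)$, writing
$\gb_p=\bigvee_{r\sle p}\ga_r$, there are $p\nsle q$ in $Q$ with $\gb_p\tr\gb_q$.
\end{quote}
The definition of $\tr$ quantifies universally over $\gc$ and $\gd$. If each pair
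$(p,q)$ is given its own $\gc$ and $\gd$, these quantifiers move to the front. So
${\bf R}(Q)$ is a postulate of the same form as Rational Monotonicity: one finite
Boolean combination of conditionals, required for all sentences.

\begin{thm}\label{thm:transfer}
Let $\Omega$ be a set of reducible finite partial orders. A relation on $\cl$ is
generated in some context by an entrenchment whose scale omits every $Q\in\Omega$
if and only if it is preferential and satisfies ${\bf R}(Q)$ for every
$Q\in\Omega$. The `only if' direction holds for arbitrary finite partial orders.
\end{thm}

\begin{pf}
By Lemma~\ref{lem:context}, a relation so generated equals $\ev_g$ for a measure
$g$ into a scale $S$ that omits every $Q\in\Omega$. It is preferential. Suppose
that the sentences $\ga_p$ violate ${\bf R}(Q)$. If $p\sle q$, then
$\gb_p\vd\gb_q$, so $g(\gb_p)\sle g(\gb_q)$. If $p\nsle q$, then $\gb_p\tr\gb_q$
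fails, so $g(\gb_p)\nsle g(\gb_q)$ by Lemma~\ref{lem:admissible}(1). Thus $S$
contains a copy of $Q$, a contradiction.

Conversely, let $\ev$ be preferential and satisfy ${\bf R}(Q)$. If elements
$t(\ga_p)$ formed a copy of $Q$ in the trace $T$, we would have
$t(\gb_p)=t(\ga_p)$, and the $\ga_p$ would violate ${\bf R}(Q)$. So $T$ omits
every $Q\in\Omega$, and so does $T^\circ$, by Lemma~\ref{lem:reducible}. By
Lemmas~\ref{lem:insert} and~\ref{lem:context}, an entrenchment with scale
$T^\circ$ generates $\ev$ in a context.
\end{pf}

\begin{lem}\label{lem:rk}
For $k\geq1$, a preferential relation satisfies ${\bf R}_k$ iff its trace has
breadth at most $k$, iff it satisfies ${\bf R}(2^{k+1})$.
\end{lem}

\begin{pf}
Counterexamples $\gc_i,\gd_i$ can be chosen separately for each $i$. So
${\bf R}_k$ says that, given $\ga_0,\dots,\ga_k$, there is an $i$ for which its
two implications hold for all $\gc_i$ and $\gd_i$. We claim that they then
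express $\ga\tr\hat\ga_i$. The second implication is literally (T1). The first
yields (T2) on taking $\gc_i=\gc\lor\gd$ and $\gd_i=\neg\gc$. Conversely, assume
(T2) and $\ga\lor\gc_i\ev\gd_i$. Then $(\ga\lor\gc_i)\land\neg\gd_i$ is $\prec$
the sentence $\ga\lor\gc_i$, and hence $\prec$ the sentence $\hat\ga_i\lor\gc_i$.
Parts~1 and~5 of Lemma~\ref{lem:prec} give $\hat\ga_i\lor\gc_i\ev\gd_i$.

Since $\ga\tr\hat\ga_i$ iff $t(\ga_i)\sle t(\hat\ga_i)$, the first equivalence
follows. As in the previous proof, ${\bf R}(Q)$ holds iff the trace omits $Q$.
The second equivalence is then Lemma~\ref{lem:breadth}, applied to $\Tr(\ev)$.
\end{pf}

\begin{thm}\label{thm:main}
Let $\ev$ be a relation on $\cl$.
\begin{enumerate}
\item For $k\geq2$, $\ev$ is preferential and satisfies ${\bf R}_k$ if and only
if it is generated in some context by an entrenchment in which no sentence has
more than $k$ pairwise incompatible extensions. The `if' direction also holds for
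$k=1$.
\item For $k\geq1$, if $\ev$ is preferential and satisfies ${\bf R}_k$, then it
is generated outright, on a language with new atoms, by an entrenchment in which
no sentence has more than $2k$ pairwise incompatible extensions.
\end{enumerate}
\end{thm}

\begin{pf}
By Lemmas~\ref{lem:breadth} and~\ref{lem:rk}, Part~1 is
Theorem~\ref{thm:transfer} for $\Omega=\{2^{k+1}\}$, and Part~2 is
Theorem~\ref{thm:interval} for the entrenchment $\Tr(\ev)$.
\end{pf}

The next two examples show that the restrictions in these theorems are needed.

\begin{exmp}
Take an entrenchment with scale $\widehat N$. Apart from $0\ll a$, the only
instances of negligibility are $x\ll e$ and $x\ll1$. The elements $0,x,f,u$ are
closed under joins. Hence the trace identifies $f$ with $u$ and $e$ with $1$, and
is a four-element chain. The inference satisfies ${\bf R}_1$ and ${\bf R}(N)$,
but it is not rational. So reducibility cannot be dropped from
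Theorem~\ref{thm:transfer}, nor $k\geq2$ from Theorem~\ref{thm:main}(1). For
$k=1$ the right postulate is Rational Monotonicity.
\end{exmp}

\begin{exmp}
The context cannot be dropped from Theorem~\ref{thm:main}(1). Fix four valuations
$u,v,w,z$, and let $[\ga]$ be the set of those that satisfy $\ga$. Consider the
preferential model with three minimal states labelled $u,v,w$ and two states
labelled $z$, one above $u$ only and one above $v$ only. Here $\ga\prec\gb$ iff
$[\ga]=\emptyset$, or $[\ga]=\{z\}$ and $u,v\in[\gb]$. So $\ga\tr\gb$ holds
whenever each of the sets
\[ \{u\},\quad\{v\},\quad\{u,v,w\},\quad\{u,v,w,z\} \]
that meets $[\ga]$ also meets $[\gb]$. Three independent elements of the trace
would require three of these sets to be pairwise incomparable. Hence ${\bf R}_2$
holds.

Suppose that an entrenchment with measure $d$ generates this relation outright.
Partition $\top$ into sentences $\xi_u,\xi_v,\xi_w,\xi_z$ of $\cl$, each true at
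the indicated valuation, and call their degrees $U,V,W,Z$. We have $Z\ll1$ and
$Z\not\ll V\jn W\jn Z$, so $V\jn W\jn Z\neq1$. Likewise $U\jn W\jn Z\neq1$. Since
$W\not\ll1$, there is an $\gre$ with $W\jn d(\gre)=1$ and $W\nsle d(\gre)$. Put
$U'=d(\gre\land\xi_u)$ and $V'=d(\gre\land\xi_v)$. Then $W\nsle U'\jn V'$. Also
$U'\jn V'\jn W\jn Z=1$, which gives $U'\nsle V'\jn W$ and $V'\nsle U'\jn W$. So
$U',V',W$ are independent, and some sentence has three pairwise incompatible
extensions.
\end{exmp}

We now place the new systems among the familiar ones.

\begin{prop}
Every disjunctive relation satisfies ${\bf R}_2$. Over {\bf P}, each ${\bf R}_k$
is strictly stronger than ${\bf R}_{k+1}$. For no finite partial order $Q$ do the
entrenchments whose scales omit $Q$ generate all preferential relations, even in
contexts.
\end{prop}

\begin{pf}
In a disjunctive relation, $\ga\prec\gb$ and $\gc\prec\gd$ give
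$\ga\lor\gc\prec\gb\lor\gd$, and hence $\gc\prec\gb$ or $\ga\prec\gd$. So the
sets $\{\gc\mid\gc\prec\ga\}$ form a chain under inclusion, and so do the sets
$\{\gc\mid\ga\prec\gc\}$. Among three sentences, choose one whose first set is
largest and one whose second set is smallest. A remaining sentence is $\tr$ the
disjunction of those chosen: (T1) follows from the second choice, and (T2) from
the first together with Lemma~\ref{lem:prec}(7). Thus the trace has breadth at
most $2$.

By Lemma~\ref{lem:rk}, ${\bf R}_k$ implies ${\bf R}_{k+1}$. Take an entrenchment
with scale $\{0,1,2\}^{k+1}$. This scale has breadth at most $k+1$, so the
inference satisfies ${\bf R}_{k+1}$. In it, $x\ll a$ iff $x_j=0$ or $x_j<a_j$ for
every $j$. The vector with $0$ in place $i$ and $2$ elsewhere makes every unit
vector negligible except the $i$th. By (T1), the unit vectors remain independent
in the trace, and ${\bf R}_k$ fails.

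Every $Q$ embeds in some $2^{k+1}$, and so in the trace of this relation. Then
${\bf R}(Q)$ fails, and the last claim follows from Theorem~\ref{thm:transfer}.
\end{pf}

The trace also determines, within a factor of two, how many degrees a relation
needs.

\begin{cor}
A preferential relation is generated in some context by an entrenchment with a
finite scale iff its trace $T$ is finite. The least size of such a scale lies
between $|T|$ and $2|T|-1$.
\end{cor}

\begin{pf}
If $\ev$ equals $\ev_g$, then by Lemma~\ref{lem:admissible}(1) the map
$g(\ga)\mapsto t(\ga)$ is well defined and onto $T$. Conversely, $T^\circ$ has
$2|T|-1$ elements. Now apply Lemmas~\ref{lem:insert} and~\ref{lem:context}.
\end{pf}

Finally, although ${\bf R}_k$ is not a Horn rule, entailment under it is no
harder than classical entailment.

\begin{cor}
For fixed $k\geq2$, it is coNP-complete to decide whether a Boolean combination
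of conditionals holds in all preferential relations satisfying ${\bf R}_k$.
\end{cor}

\begin{pf}
Classical consequence is rational, so it satisfies ${\bf R}_k$. Hence
$\top\ev\gb$ holds in all these relations iff $\gb$ is a tautology, which gives
hardness.

By Theorem~\ref{thm:main} and Lemmas~\ref{lem:breadth} and~\ref{lem:context}, the
relations in question are the $\ev_g$ with $g$ a measure into a scale $S$ of
breadth at most $k$. Suppose that one of them falsifies a combination of the
conditionals $\ga_i\ev\gb_i$, $1\leq i\leq n$. For a valuation $v$ of the atoms
that occur, let $s_v$ be the value under $g$ of the conjunction of literals
describing $v$. For each of the sentences $\ga_i$ and $\ga_i\land\neg\gb_i$,
select at most $k$ valuations that satisfy it and whose $s_v$ have its value as
their join. For each conditional that fails, select an element of $S$ witnessing
$g(\ga_i\land\neg\gb_i)\not\ll g(\ga_i)$.

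The finite joins of the selected elements form a scale $S_0$ of breadth at most
$k$, with at most $(2kn+n+1)^k$ elements. Extend the selected valuations by
making all other atoms false, and let $g_0(\ga)$ be the join of the $s_v$ for
those that satisfy $\ga$. The measure $g_0:\cl\to S_0$ agrees with $g$ on the
$2n$ sentences. Negligibility passes from $S$ to $S_0$, and the witnesses lie in
$S_0$. So the same conditionals hold for $\ev_{g_0}$ as for $\ev_g$. The scale
$S_0$ and the labelled valuations form a certificate that can be checked in
polynomial time.
\end{pf}

\end{document}
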